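# Estimating the Optimal $k$-Means Cost in Low and High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples are needed to estimate the optimal $k$-means cost of a distribution on the unit ball of $\mathbf R^d$, to within a small constant times the natural scale $k^{-2/d}$. Learning centers to this accuracy takes $\Theta(k\min\{d,\log k\})$ samples. We show that in every fixed dimension $\Theta(k/\log k)$ samples are necessary and sufficient to estimate the cost, which is fewer than one sample per center. A sublinear number suffices up to dimension of order $\log\log k/\log\log\log k$. Once the dimension exceeds a constant times $\log\log k$, we prove that estimation takes $\Theta(k\min\{d,\log k\})$ samples, as many as learning.

## 1 Introduction

Clustering algorithms are designed to return centers, but one often needs to know first how good the best centers would be. The optimal cost measures the distortion that a codebook of a given size can achieve, and it guides the choice of $k$. When $k$ is large and data is expensive, it is useful to obtain this number before collecting enough data to find the centers.

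The sample complexity of finding centers is now understood [BLL98, CLS25, Opt26]. The usual way to estimate the optimal cost is to cluster a sample large enough for that purpose, as in [EKM+23]. Kong and Valiant [KV18] asked whether the quality of the best model can be estimated from less data than is needed to learn it, and showed that it can for several linear prediction problems. To our knowledge, the question has been open for $k$-means in every dimension.

In this paper, we answer it at constant accuracy. The answer is yes in low dimension and no in high dimension, and the change occurs near $d=\log\log k$.

More precisely, let $n(k,d,\epsilon)$ be the number of samples needed to estimate the optimal cost within $\epsilon k^{-2/d}$. In Section 3 we give an estimator that uses $(2d/\epsilon)^{O(d)}k/\log k$ samples. It charges a price for each center, writes the global cost as a sum of local costs, and estimates each local cost with small bias. In Section 4 we prove two lower bounds. Together these results show that, for every sufficiently small fixed $\epsilon$,

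$$
n(k,d,\epsilon)=\begin{cases}\Theta(k/\log k)& d=O(1),\\ o(k)& d\le c\log\log k/\log\log\log k,\\ \Theta(k\min\{d,\log k\})& d\ge C\log\log k,\end{cases}
$$

where $c,C>0$ are absolute constants. We do not determine the optimal dependence on $\epsilon$, and a factor $\log\log\log k$ remains in the location of the threshold.

**Comparison to Other Sample Bounds:** Bartlett, Linder and Lugosi [BLL98] showed that learning centers requires $\Omega(k/\epsilon^2)$ samples. Cohen-Addad, Lattanzi and Schwiegelshohn [CLS25] proved the dimension-free excess risk bound $O(\sqrt{k\log k/n})$. The recent work [Opt26] determines the minimax excess risk in every dimension, which corresponds to $\Theta(k\min\{d,\log k\}/\epsilon^2)$ samples. This also gives the best previous bound that we know for estimation, and we improve it by a factor $\log k$ for fixed $d$ and $\epsilon$.

Lower bounds for learning do not carry over to estimation, as our estimator shows. A learning lower bound only has to hide which solution is best. We have to hide whether a good solution exists.

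Section 5 discusses further related work and the sources of our techniques.

## 2 Preliminaries

For a measure $\mu$ on $\mathbf R^d$ and a finite set $C$ of centers, let $\mathrm{cost}(\mu,C)=\int \mathrm{dist}(x,C)^2\,d\mu(x)$. Let $\mathrm{OPT}_k(\mu)$ be its minimum over $|C|\le k$. Logarithms are natural unless a base is shown. If $S$ is a weighted set with total weight $w(S)$ and mean $\bar x_S$, then

$$\sum_{x\in S}w_x|x-c|^2=\sum_{x\in S}w_x|x-\bar x_S|^2+w(S)\,|c-\bar x_S|^2. \tag{1}$$

We use two standard volume bounds. A ball of radius $R$ has a $\rho$-net of at most $(3R/\rho)^d$ points when $\rho\le 3R$. The ball of radius $1/2$ contains $k$ points at pairwise distances at least $\Delta:=k^{-1/d}/2$.

### 2.1 Cost Estimators

The first volume bound gives $\mathrm{OPT}_k(P)\le 9k^{-2/d}$ for every distribution $P$ on the unit ball. If the density of $P$ is at most $a$ times the uniform density, then $k$ balls of radius $(2ak)^{-1/d}$ contain at most half the mass, so $\mathrm{OPT}_k(P)\ge\frac12(2ak)^{-2/d}$. We therefore measure error in units of $k^{-2/d}$.

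**Definition 1 (cost estimator).** An $\epsilon$-estimator receives i.i.d. samples from an arbitrary distribution $P$ on the unit ball of $\mathbf R^d$. With probability at least $2/3$, it outputs a number within $\epsilon k^{-2/d}$ of $\mathrm{OPT}_k(P)$. The least sample size of an $\epsilon$-estimator is $n(k,d,\epsilon)$.

By the remarks above, our upper bounds give relative error for bounded densities, and our lower bounds also hold for relative error.

By [Opt26, Theorem 1.1], $O(k\min\{d,\log k\}/\epsilon^2)$ samples suffice to find $k$ centers of expected cost at most $\mathrm{OPT}_k(P)+\epsilon k^{-2/d}$. We may take these centers in the unit ball. The loss of a new point is then at most $4$, so its variance is at most four times its mean. Hence $O(k^{2/d}/\epsilon^2)$ further samples evaluate the centers, and

$$n(k,d,\epsilon)=O(k\min\{d,\log k\}/\epsilon^2)\qquad\text{for } d\ge2. \tag{2}$$

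## 3 Sublinear Cost Estimation

In this section we design an estimator for low dimensions.

With $o(k)$ samples, most clusters contain no sample point, so we cannot tell how many centers a region should receive. We avoid this decision by letting each region buy centers at a common price $\lambda$. The optimal local cost is then a function of a bounded number of masses, and such a function has an estimator with small bias even at a very low sampling rate. Each local estimate is very noisy, but the noise averages out in the sum.

It suffices to obtain error $O(\epsilon)k^{-2/d}$ when $1/\epsilon\ge100$ is an integer. Multiply all points by $k^{1/d}$ and all masses by $k$. The resulting measure $\mu_0$ has

$$\mathrm{OPT}_k(\mu_0)=k^{1+2/d}\,\mathrm{OPT}_k(P)\le9k,$$

and the target error is $O(\epsilon k)$. Round every point to the lattice $s\mathbf Z^d$, where $s=\epsilon/\sqrt d$, to obtain a measure $\mu$. Rounding moves points by at most $\epsilon/2$. By the triangle inequality in $L^2$, it changes $\mathrm{OPT}_k$ by at most $4\epsilon k$.

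Let $b=\lceil16d/(\epsilon^2s)\rceil$. A *box* is a cube of $M=b^d$ lattice points, so $M=(2d/\epsilon)^{O(d)}$. For masses $v=(v_x)_{x\in Q}$ on a box $Q$ and a price $\lambda\in\Lambda=\{0,\epsilon,2\epsilon,\dots,512\}$, the *local cost* is

$$f_\lambda(v)=\min_{\emptyset\ne C\subseteq Q}\Big[\sum_{x\in Q}v_x\,\mathrm{dist}(x,C)^2+\lambda|C|\Big].$$

Its estimator $G_\lambda$ is constructed in Lemma 4.

> **Algorithm 1** Cost estimation from local estimates
>
> **Input:** $\mathrm{Poi}(\nu k)$ samples from $P$, where $\nu$ is a parameter.
>
> - Multiply the samples by $k^{1/d}$ and round them to $s\mathbf Z^d$.
> - Partition the lattice into boxes with a uniformly random shift. Keep every box that contains the rounding of some point of the scaled ball.
> - For each kept box $Q$, let $N_Q$ be the vector of sample counts at its points.
>
> **Output:** $k^{-1-2/d}\max_{\lambda\in\Lambda}\big[\sum_QG_\lambda(N_Q)-\lambda k\big]$.

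**Theorem 1.** *There is an absolute constant $C$ such that, for $\epsilon\in(0,1)$ and $\log k\ge(2d/\epsilon)^{Cd}$,*

$$n(k,d,\epsilon)\le(2d/\epsilon)^{Cd}\,\frac{k}{\log k}.$$

The bound is achieved by Algorithm 1 with a suitable $\nu$. The next two subsections give the proof.

### 3.1 Proof of Theorem 1: Local Costs

We first bound the value of one additional center. The proof is in the appendix.

**Lemma 1.** *For every $j>k$, $\mathrm{OPT}_{j-1}(\mu)\le\mathrm{OPT}_j(\mu)+512$.*

Let $\mu_Q$ be the vector of masses in $Q$, and let $\Psi(\lambda)=\sum_Qf_\lambda(\mu_Q)$, summed over the kept boxes.

**Lemma 2.** *With probability at least $0.9$ over the shift, at most $2k$ boxes are kept and*

$$\Big|\max_{\lambda\in\Lambda}[\Psi(\lambda)-\lambda k]-\mathrm{OPT}_k(\mu_0)\Big|=O(\epsilon k).$$

*Proof.* Take optimal centers for $\mu_0$, add a $(3/\epsilon)$-net of the scaled ball with at most $\epsilon k$ points, and round all of these to the lattice. The resulting set $C'$ satisfies $\mathrm{cost}(\mu,C')\le\mathrm{OPT}_k(\mu_0)+7\epsilon k$. Every rounded point of the ball is within $4/\epsilon$ of $C'$.

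Give a copy of $c\in C'$ to every box that meets $c+[-4/\epsilon,4/\epsilon]^d$. Move the copy to the nearest point of the box, which does not increase its distance to any point of the box. Each center has at least one copy, and its expected number of copies is at most $(1+8/(\epsilon sb))^d\le1+\epsilon$. By Markov's inequality, with probability at least $0.9$ there are at most $(1+10\epsilon)|C'|\le(1+12\epsilon)k$ copies in total.

Every kept box receives a copy, so at most $2k$ boxes are kept. Every point of $\mu$ has a copy of its nearest center in its own box. Thus $\Psi(\lambda)-\lambda k\le\mathrm{OPT}_k(\mu_0)+O(\epsilon k)$ for all $\lambda\in\Lambda$.

For the other direction, fix optimal local solutions at each price, and let $n_\lambda$ be their total number of centers. If $n_0\le k$, then $\mathrm{OPT}_k(\mu)=0=\Psi(0)$. If $n_{512}>k$, then Lemma 1 gives $\mathrm{OPT}_k(\mu)\le\Psi(512)-512k$.

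Otherwise $n_\lambda>k\ge n_{\lambda'}$ for some consecutive prices $\lambda$ and $\lambda'=\lambda+\epsilon$. Change the boxes one at a time from their $\lambda$-solutions to their $\lambda'$-solutions. Stop when the number $k'$ of centers is first at most $k$, so that $k'>k-M$. In each box, either solution has value at most $f_{\lambda'}(\mu_Q)$ at price $\lambda$. Hence

$$\mathrm{OPT}_k(\mu)\le\Psi(\lambda')-\lambda k'\le\Psi(\lambda')-\lambda'k+\epsilon k+512M.$$

The assumption on $k$ gives $M\le\epsilon k$, which completes the proof. ∎

### 3.2 Proof of Theorem 1: Local Estimates

We use the smoothed Good–Toulmin estimator of [OSW16]. A proof of the following form is included in the appendix.

**Lemma 3.** *For $a\ge0$ and $\nu,r>0$, there is a function $g$ with $|g|\le e^{ra/\nu}$ such that $|\mathbf E\,g(\mathrm{Poi}(\nu v))-e^{-av}|\le e^{-r}$ for every $v\ge0$.*

To apply it, we approximate the local cost by a polynomial in exponentials of the masses.

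**Lemma 4.** *There is $B=(2d/\epsilon)^{O(d)}$ with the following property. For every $\lambda\in\Lambda$ and $\nu\in(0,1]$ there is a function $G_\lambda$ with $|G_\lambda|\le e^{B/\nu}$ such that, for every $v$ and independent $N_x\sim\mathrm{Poi}(\nu v_x)$,*

$$|\mathbf E\,G_\lambda(N)-f_\lambda(v)|\le\epsilon.$$

*Proof.* We have $0\le f_\lambda\le512M$, and $f_\lambda$ is $H$-Lipschitz in each coordinate for $H=db^2s^2$. Let $V=512/s^2$. If $v_x\ge V$, adding $x$ as a center does not increase the objective. So $f_\lambda$ is unchanged when every mass is capped at $V$. It follows that

$$f_\lambda(v)=F\big((e^{-v_x/V})_x\big),\qquad\text{where } F(y)=f_\lambda\big((\min\{V,-V\log y_x\})_x\big).$$

The function $F$ is $eVH$-Lipschitz in each coordinate on $[0,1]^M$.

Take the Bernstein polynomial of $F$ with degree $D=\lceil(eMVH/\epsilon)^2\rceil$ in each variable. Its error is at most $M\cdot eVH/(2\sqrt D)\le\epsilon/2$. Since $\sum_j\binom Dj2^{D-j}=3^D$, the absolute values of its monomial coefficients sum to at most $512M3^{DM}$.

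Each monomial has the form $\prod_xe^{-a_xv_x}$ with $a_x\le D$. Estimate it by the product of the estimators from Lemma 3, using $r=\log(2048M^23^{DM}/\epsilon)$. By independence, the product has bias at most $(1+e^{-r})^M-1\le2Me^{-r}$. Let $G_\lambda$ be the corresponding linear combination. It has bias at most $\epsilon/2$ for the polynomial, and $|G_\lambda|\le e^re^{MrD/\nu}$. Take $B=2MrD$. ∎

Now set $\nu=4B/\log k\le 1$, so that $|G_\lambda|\le k^{1/4}$. Fix a shift for which Lemma 2 holds. The sample counts are independent Poisson variables, so $\sum_QG_\lambda(N_Q)$ estimates $\Psi(\lambda)$ with bias at most $2\epsilon k$ and variance at most $2k^{3/2}$. By Chebyshev's inequality, all these estimates have error at most $3\epsilon k$, except with probability $2|\Lambda|/(\epsilon^2\sqrt k)\le0.1$. The algorithm uses at most $2\nu k$ samples, except with probability $0.1$. Together with Lemma 2, this proves Theorem 1.

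## 4 Effect of Dimension on Sample Complexity

The previous section saved a factor $\log k$ over learning in low dimension. We now show that this saving is optimal, and that no saving is possible when $d$ is a large multiple of $\log\log k$.

### 4.1 General Dimensions

**Theorem 2.** *There are absolute constants $\epsilon_0,c>0$ such that $n(k,d,\epsilon_0)\ge ck/\log k$ for all $d$ and all sufficiently large $k$.*

*Proof.* Valiant and Valiant [VV11] showed that there is a constant $\alpha\in(0,1)$ for which the following task needs $\Omega(N/\log N)$ samples: given a distribution $\pi$ on $[N]$, estimate $\sum_i(\pi_i-1/N)_+$ within $\alpha$ with probability $2/3$.

This sum equals $\max_j(T_j-j/N)$, where $T_j$ is the sum of the $j$ largest probabilities. So it suffices to estimate $T_j$ within $\alpha/4$ for $O(1/\alpha)$ evenly spaced values $j\in[\alpha N/2,N]$.

Let $N=\lfloor k/2\rfloor$, fix such a $j$, and set $\pi_i=0$ for $i>N$. Choose $k-j$ locations at pairwise distances at least $\Delta$ in the ball of radius $1/2$. At location $i$, place two atoms on opposite sides at distance $\sigma=\sqrt\alpha\,\Delta/20$. They share the mass $m_i=\frac12(\pi_i+\frac1{k-j})$ equally. A sample from this distribution $P$ can be generated from one sample from $\pi$.

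Let $\lambda$ be $\sigma^2$ times the $j$-th largest $m_i$, so that $\lambda\le\sigma^2/j\le\Delta^2/(80k)$. Charge each location $\lambda$ for every center at distance less than $\Delta/2$ from it. An atom served by any other center costs at least $(0.45\Delta)^2/(4k)\ge2\lambda$. Thus the cost plus the charge at location $i$ is at least $\lambda+\min\{\lambda,m_i\sigma^2\}$.

Summing over locations shows that it is optimal to give two centers to the $j$ heaviest pairs and one to every other pair. Hence

$$\mathrm{OPT}_k(P)=\sigma^2\Big(1-\frac{T_j}2-\frac j{2(k-j)}\Big).$$

Since $\sigma^2=\Omega(k^{-2/d})$, a constant number of runs of an $\epsilon_0$-estimator give all the required $T_j$. ∎

### 4.2 High Dimensions

**Theorem 3.** *There are absolute constants $\epsilon_0,c,C>0$ such that, for all sufficiently large $k$ and all $d\ge C\log\log k$,*

$$n(k,d,\epsilon_0)\ge c\,k\min\{d,\log k\}.$$

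This matches (2). The idea is to encode a string in the positions of planted clusters. Each cluster is hidden among exponentially many candidates, so the sample carries little information about the string. The remaining points encode a circuit, and the optimal cost is lower when the string is one of its outputs.

The candidates come from the following configuration, which is constructed in the appendix.

**Lemma 5.** *Let $q$ be a sufficiently large power of $4$, and set $\gamma=1/(10^4\log_2q)$ and $\tau=\gamma^{20}$. Let $m=(\sqrt q-1)q^{i/2}$ with $i$ sufficiently large, and let $p$ be the least power of $q$ with $p\ge300m\log q$. There is a graph on at most $q^m$ unit vectors in $\mathbf R^{qm}$, with a family of vertex sets called lines, such that:*

1. *Distinct vertices have inner product at most $\frac12+\tau$, and at most $\frac12-2\gamma$ if they are not adjacent.*
2. *Every edge lies in a line, and each line has between $2$ and $p$ vertices. Two lines share at most one vertex. A vertex outside a line has at most one neighbor on it.*
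3. *Some lines are designated full. A full line has $p$ vertices, with pairwise inner products at least $\frac12$. Every vertex lies on the same number $L\ge2^{m/20}$ of full lines. Some family of full lines partitions the vertices.*
4. *The vertices are divided into hubs and leaves. Each full line has exactly one hub, no two hubs are adjacent, and the number of hubs is a multiple of $32$.*

Until the final proof of this section, $O(\cdot)$ hides constants independent of $q$. We take $q$ large, and then $m$ large, so that $1/p\le\tau$. Set

$$\kappa=\tfrac34,\quad\sigma=\tfrac1{10},\quad h=\gamma^3,\quad\xi=\gamma^4,\quad\eta=\gamma^{13},\quad\lambda=\tfrac32hp.$$

We describe one *block* of the hard distribution. It uses a unit vector $e_0$ orthogonal to everything else. It also uses *auxiliary* unit vectors, which are orthogonal to $\mathbf R^{qm}$ and have pairwise inner products at most $\tau$ in absolute value. Random signs provide $t$ such vectors in dimension $O(\tau^{-2}\log t)$.

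**Planted lines:** Take $2^m$ copies of the graph, with no edges between copies. Each copy has its own auxiliary vector $u$, and its vertices $x$ are replaced by $(x+u)/\sqrt2$. Distinct vertices now have inner product at most $\kappa+\tau$, and at most $\kappa-\gamma$ if they are not adjacent. The mean $c_\ell$ of a full line $\ell$ satisfies

$$|c_\ell|^2=\kappa+O(\tau),\qquad\langle x,c_\ell\rangle\ \begin{cases}=\kappa+O(\tau)&x\in\ell,\\ \le\kappa-\gamma+O(\tau)&x\notin\ell.\end{cases}\tag{3}$$

Divide the hubs of each copy into groups of $32$, and label the hubs of each group by $\{0,1\}^5$. Let $K\ge 2^m$ be the total number of groups. Given $\theta\in(\{0,1\}^5)^K$, we *plant* a uniformly random full line through the hub labelled $\theta_j$ in each group $j$, independently. Let $U$ be the set of leaves on planted lines.

**Circuit:** Ishai, Kushilevitz, Ostrovsky and Sahai [IKOS08] constructed a random function on $t$-bit strings, computed by a circuit of size $O(t)$, whose $t$-bit outputs are uniform and pairwise independent. Taking $t=5K$ and padding the input gives such a random circuit $\Gamma:\{0,1\}^K\to(\{0,1\}^5)^K$. We may assume that fan-in and fan-out are at most two, that the outputs are distinct wires, and that there are exactly $AK$ wires for an absolute constant $A$.

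Introduce one Boolean variable per wire, and two kinds of clauses:

- For each gate and each incorrect assignment to its wires, a clause forbids that assignment.
- For each group $j$ and label $b$, a clause states that the $j$-th output block differs from $b$. This clause has five literals. We also count it as satisfied when $\theta_j=b$.

All clauses can be satisfied if $\theta$ is an output of $\Gamma$. Each variable occurs in $O(1)$ clauses.

**Points:** A block contains four kinds of weighted points.

- *Leaves* have weight $2$ if they are in $U$, and weight $1$ otherwise.
- *Anchors* are the points $c_\ell+\sqrt h\,e_0$, for the $32K$ lines $\ell$ of a fixed partition into full lines. They have weight $p/\tau^2$.
- The *switch* of variable $i$ consists of $o_i=\sqrt{\kappa-\sigma^2}\,u_i$ and $v_i^\pm=o_i\pm\sigma u_i'$, for new auxiliary vectors $u_i,u_i'$. These three points have weight $\lambda/\sigma^2$. The points $v_i^\pm$ represent the two literals.
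- The *client* of a clause is the sum of its literal points, plus the hub $(j,b)$ in the case of an output clause. It has weight $\eta p$.

All points have norm at most $3$.

An assignment $a$ defines a set $C_a$ of $k_0=(33+2A)K$ centers. It consists of the anchors, the means of the planted lines, and the two points $v_i^{a_i}$ and $(o_i+v_i^{-a_i})/2$ of each switch.

For a client $y$ and $c\in C_a$, consider $|y|^2-|y-c|^2=2\langle y,c\rangle-|c|^2$. By (3), it has the following values up to $O(\tau)$:

- At the mean of a planted line through the hub of $y$, it equals $\kappa$.
- At all other line means and at all anchors, it is at most $\kappa-h$.
- At a center on the switch of a literal $v$ of $y$, it equals $\kappa-|v-c|^2$. If $v$ is false, then $|v-c|\ge\sigma/2$.
- At all other switches, it is negative.

Therefore

$$\mathrm{dist}(y,C_a)^2\ \begin{cases}=|y|^2-\kappa+O(\tau)&\text{if the clause is satisfied},\\ \ge|y|^2-\kappa+h-O(\tau)&\text{otherwise.}\end{cases}\tag{4}$$

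Define

$$\mathrm{Val}_0=(\tfrac14+h)\,w(\text{leaves})-h\,w(U)+\lambda(33+\tfrac52A)K,$$

$$\mathrm{Val}=\mathrm{Val}_0+\eta p\sum_{\text{clients }y}(|y|^2-\kappa).$$

Call the planted lines *sparse* if every line has at most $p/10$ leaves on planted lines other than itself. Let $\zeta>0$ be a small absolute constant, chosen in Lemma 7.

**Lemma 6.**

*(a) If $a$ satisfies all clauses, then the cost of $C_a$ plus $\lambda k_0$ is at most $\mathrm{Val}+O(\tau pK)$.*

*(b) Suppose that the planted lines are sparse and every assignment violates at least $\zeta K$ clauses. Then every finite set $C$ of centers satisfies*

$$\lambda|C|+\sum_xw_x\min\{\mathrm{dist}(x,C)^2,9\}\ge\mathrm{Val}+\tfrac12\zeta\eta h\,pK.$$

For (a), equation (3) shows that leaves in $U$ cost at most $\frac14+O(\tau)$ per unit weight, and other leaves cost at most $\frac14+h+O(\tau)$. Each switch costs $\lambda/2$, and (4) accounts for the clients. Part (b) is proved in the appendix.

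In a *YES block* we take $\theta=\Gamma(s)$ for a uniform input $s$. In a *NO block* we take $\theta$ uniform and independent of $\Gamma$. The marginal law of $\Gamma$ is the same in both cases, and so is the marginal law of the planted lines.

**Lemma 7.** *A NO block satisfies the assumptions of Lemma 6(b) with probability at least $1-2^{1-m}$.*

*Proof.* Each full line is planted with probability $1/(32L)$. So the number of other planted lines meeting a fixed line is a sum of independent indicators, one per group, with mean at most $p/32$. It exceeds $p/10$ with probability at most $(10e/32)^{p/10}\le q^{-4m}$. There are at most $2^mq^{2m}$ lines, so sparsity fails with probability at most $2^{-m}$.

Now fix $\Gamma$. Suppose that an assignment violates fewer than $\zeta K$ clauses. Its outputs are determined by its input and its set of incorrect gates, and they differ from $\theta$ in fewer than $\zeta K$ blocks. The number of strings $\theta$ that admit such an assignment is therefore at most

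$$2^K\Big(\sum_{i\le\zeta K}\binom{AK}i\Big)^2\,32^{\zeta K}\le4^K$$

for small enough $\zeta$. These strings have total probability at most $8^{-K}$. ∎

We sample each point $x$ independently $\mathrm{Poi}(\nu w_x)$ times, where $\nu=m/(60p)$.

**Lemma 8.** *The samples from a YES block and from a NO block have total variation distance at most $2\exp(-2^m/100)$.*

*Proof.* Let $Y$ be the vector of counts on the leaves. The rest of the sample can be generated from $\Gamma$, so it suffices to compare the laws of $(\Gamma,Y)$.

First consider one copy of the graph, with $K_0=K/2^m$ groups and uniform labels. Fix a group $j$ and condition on the lines planted in all other groups. Let $R_0$ be the law of the counts with no line planted in group $j$, and let $R_\ell$ be their law when $\ell$ is planted there. The Poisson likelihood gives

$$\mathbf E_{R_0}\Big[\frac{dR_\ell}{dR_0}\frac{dR_{\ell'}}{dR_0}\Big]\le\exp\big(\nu\cdot\#\{\text{leaves in }\ell\cap\ell'\}\big).$$

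Distinct full lines through a hub share no leaf. Hence, for each value of $\theta_j$, the law of the counts has $\chi^2$-divergence at most $e^{\nu p}/L\le2^{-m/40}$ from $R_0$. This also bounds the conditional mutual information between $\theta_j$ and the counts. The groups are independent, so the chain rule bounds the mutual information between all labels and all counts of this copy by $K_02^{-m/40}$.

Let $r(\theta,y)=\Pr[Y=y\mid\theta]/\Pr[Y=y]$ for the whole block. Then $\log r(\theta,Y)$ is a sum of $2^m$ independent terms, one per copy. Each term is at most $K_0\log32$ and has mean at most $K_02^{-m/40}$. Being a log-likelihood ratio, it falls below $-t$ with probability at most $e^{-t}$. Its positive part thus has mean at most $K_02^{-m/40}+1\le K_0/4$, where we use $K_0\ge L/(32p)$. Hoeffding's inequality gives

$$\Pr[r(\theta,Y)>e^{K/2}]\le\delta:=\exp(-2^m/100).$$

In a NO block, $\Gamma$ and $Y$ are independent. Relative to this law, the YES law has density $2^{-K}\sum_sr(\Gamma(s),Y)$. Write $r=r_1+r_2$, where $r_1=r\,\mathbf 1[r\le e^{K/2}]$, and center each part at its conditional mean given $Y$. These two means sum to $1$.

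The centered average of $r_2$ has expected absolute value at most $2\delta$. By pairwise independence, the centered average of $r_1$ has second moment at most $2^{-K}e^{K/2}$. So the total variation distance is at most $\delta+\frac12(2^{-K}e^{K/2})^{1/2}\le2\delta$. ∎

*Proof of Theorem 3.* Fix $q$ large enough for the lemmas above, and so that the error in Lemma 6(a) is at most $\frac14\zeta\eta h\,pK$. This is possible because $\eta h=\gamma^{16}$ and $\tau=\gamma^{20}$. From now on, constants may depend on $q$.

A block has dimension $O(m)$, total weight $\Theta(pK)$, and $k_0=\Theta(K)\le2^{O(m)}$. Consecutive admissible values of $m$ have ratio $\sqrt q$. We can therefore choose $m=\Theta(\min\{d,\log k\})$ so that a block fits in $\mathbf R^d$ and $k_0\le\sqrt k$. If $C$ is large, then $2^m\ge300\log k$.

Take $J=\lfloor k/k_0\rfloor$ independent blocks, either all YES or all NO. Scale them by $\Delta/12$ and translate them to locations at pairwise distances at least $\Delta$ in the ball of radius $1/2$. Let $P$ be the normalized measure.

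In the units of a block, no center is at distance less than $3$ from two different blocks. So the bounds of Lemma 6(b) can be added over the blocks. The $k-Jk_0$ spare centers change the sum by at most $\lambda k_0=o(JpK)$.

Both $\mathrm{Val}$ and the total weight $W$ of a block are $O(pK)$. Each is a function of $\Gamma$ plus a function of the planted lines, so each has the same expectation in the YES and NO cases. Since $J\to\infty$, their averages over the blocks concentrate. By Lemma 7, with probability $1-o(1)$ only an $o(1)$ fraction of the NO blocks fail the assumptions of Lemma 6(b). Thus, with probability $1-o(1)$,

$$\frac{144\,\mathbf EW}{\Delta^2}\,\mathrm{OPT}_k(P)\ \begin{cases}\le\mathbf E\,\mathrm{Val}-\lambda k_0+(\frac14\zeta\eta h+o(1))pK&\text{(YES)},\\ \ge\mathbf E\,\mathrm{Val}-\lambda k_0+(\frac12\zeta\eta h-o(1))pK&\text{(NO)}.\end{cases}$$

The two ranges of $\mathrm{OPT}_k(P)$ are separated by $\Omega(k^{-2/d})$. For small $\epsilon_0$, an $\epsilon_0$-estimator therefore identifies each case with probability $2/3-o(1)$.

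Given $P$ and its own size, the Poisson sample in random order is an i.i.d. sample from $P$. Its size is $\Omega(\nu JpK)=\Omega(km)$ with probability $1-o(1)$. By Lemma 8, its laws in the two cases have total variation distance at most $2Jk^{-3}=o(1)$. So every $\epsilon_0$-estimator needs $\Omega(km)$ samples. ∎

## 5 Additional Related Work

Sample-based approximation and generalization for clustering are studied in [Ben07, BLST23]. Alon et al. [ADPR03] test radius and diameter objectives, and Bădoiu et al. [BCIS05] estimate facility location cost using distance queries. Sample sizes of order $N/\log N$ are familiar from the estimation of symmetric properties of discrete distributions [VV11, OSW16]. The $k$-means cost also depends on the positions of the points and on a shared budget of centers.

Our upper bound uses Lagrangian relaxation as in [JV01], the shifting technique of [HM85], and the estimator of [OSW16]. Bounds like Lemma 1 appear in quantization theory [GLP12]. Balcan, Ehrlich and Liang [BEL13] compare a sum of local clustering costs with the global optimum. There each part uses $k$ centers, and the comparison is one-sided.

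The pairs of atoms in Theorem 2 follow [BLL98]. Hiding the difference between planted and random constraints is a standard approach in property testing [BOT02], and the last step of Lemma 8 is the soft covering argument of [HV93]. Lemma 5 draws on algebraic codes with many light words [ABV01], and on counting split polynomials in a residue class as in [CW07]. Theorem 3 implies a lower bound for learning centers, but that consequence is already contained in [Opt26].

## References

[ABV01] A. Ashikhmin, A. Barg, and S. Vlăduţ. Linear codes with exponentially many light vectors. *Journal of Combinatorial Theory, Series A*, 2001.

[ADPR03] N. Alon, S. Dar, M. Parnas, and D. Ron. Testing of clustering. *SIAM Journal on Discrete Mathematics*, 2003.

[BCIS05] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. *ICALP*, 2005.

[BEL13] M.-F. Balcan, S. Ehrlich, and Y. Liang. Distributed $k$-means and $k$-median clustering on general topologies. *NIPS*, 2013.

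[Ben07] S. Ben-David. A framework for statistical clustering with constant time approximation algorithms for $k$-median and $k$-means clustering. *Machine Learning*, 2007.

[BLL98] P. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Transactions on Information Theory*, 1998.

[BLST23] M. S. Bucarelli, M. F. Larsen, C. Schwiegelshohn, and M. B. Toftrup. On generalization bounds for projective clustering. *NeurIPS*, 2023.

[BOT02] A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.

[CLS25] V. Cohen-Addad, S. Lattanzi, and C. Schwiegelshohn. Almost optimal PAC learning for $k$-means. *STOC*, 2025.

[CW07] Q. Cheng and D. Wan. On the list and bounded distance decodability of Reed–Solomon codes. *SIAM Journal on Computing*, 2007.

[EKM+23] H. Esfandiari, A. Karbasi, V. Mirrokni, G. Velegkas, and F. Zhou. Replicable clustering. *NeurIPS*, 2023.

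[GLP12] S. Graf, H. Luschgy, and G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Annals of Probability*, 2012.

[GS96] A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 1996.

[HM85] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

[HV93] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

[IKOS08] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography with constant computational overhead. *STOC*, 2008.

[JV01] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 2001.

[KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

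[Opt26] Optimal rates for learning $k$-means. arXiv:2612.45100.

[OSW16] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[Sti09] H. Stichtenoth. *Algebraic Function Fields and Codes*, second edition. Springer, 2009.

[VV11] G. Valiant and P. Valiant. Estimating the unseen, *STOC*, 2011, and The power of linear estimators, *FOCS*, 2011.

## A Proofs for Section 3

**Proof of Lemma 1.** Take an optimal solution with $j$ centers. We may assume that every cluster has positive mass and is served at its mean. The total mass is $k<j$, so more than $k/2$ clusters, and at least two, have mass at most $2$.

The means of these clusters lie in the ball of radius $R=2k^{1/d}$. If their minimum distance is $\rho$, comparing volumes gives $(k/2)(\rho/2)^d\le(2R)^d$, so $\rho\le16$. By (1), serving one cluster of the closest pair at the mean of the other adds at most $2\rho^2\le512$. ∎

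**Proof of Lemma 3.** Let $t=a/\nu-1$ and $N\sim\mathrm{Poi}(\nu v)$. Then $\mathbf E(-t)^N=e^{-av}$. If $t\le1$, take $g(j)=(-t)^j$.

Otherwise let $Z\sim\mathrm{Poi}(r)$ and $g(j)=(-t)^j\Pr[Z\ge j]$. Then $|g|\le\mathbf E\,t^Z=e^{r(t-1)}$. With $y=t\nu v$, the integral form of the Taylor remainder gives

$$e^{-av}-\mathbf E\,g(N)=e^{-\nu v}\,\mathbf E\sum_{j>Z}\frac{(-y)^j}{j!}=-e^{-\nu v}\int_0^ye^{u-y}\,\mathbf E\frac{(-u)^Z}{Z!}\,du.$$

The last expectation equals $e^{-r}J_0(2\sqrt{ru})$, where the Bessel function $J_0$ is bounded by $1$ on the real line. The bias is therefore at most $e^{-r}$. ∎

## B Proofs for Section 4

**Proof of Lemma 5.** By [GS96], there is a function field over $\mathbf F_q$ with rational places $P_0,P_1,\dots,P_m$ and genus $g\le m/(\sqrt q-1)$. Let $\mathcal L(z)$ be the space of functions with no pole except one of order at most $z$ at $P_0$. We use three standard facts [Sti09]:

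- $\dim\mathcal L(z)\ge z+1-g$, and the dimension grows by at most one when $z$ grows by one.
- The zeros of a nonzero function in $\mathcal L(z)$ have total degree at most $z$.
- There are at least $(q^u-(2+7g)q^{u/2})/u$ places of degree $u$.

Choose $e\le g+\log_qp$ so that $T=\mathcal L(e)$ has exactly $p$ elements. Set

$$z=\frac m2+g+e,\qquad j=\Big\lfloor\frac m{1000\log_2q}\Big\rfloor,\qquad u=\Big\lceil\frac{0.9m}{\log_2q}\Big\rceil.$$

For large $q$ and $m$ we have $g+e\le4m/\sqrt q\le\min\{\tau m,j/4\}$ and $j<u$. Below, a *zero* means a zero among $P_1,\dots,P_m$. Call a nonzero $f\in\mathcal L(z)$ *rich* if it has at least $z-j$ zeros.

*Counting triangles.* We claim that at most $2^{1.78m}$ pairs $(f,f')$ have $f$, $f'$ and $f-f'$ all rich.

A function in $\mathcal L(z)$ is determined by $z+1$ values, so prescribing $z-j$ values leaves at most $q^{j+1}$ functions. In particular, there are at most $2^mq^{j+1}$ choices of $f$. Fix one, with zero set $Z$.

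Suppose that $f'$ has exactly $i$ zeros in $Z$, and let $s_i=\max\{0,z-j-i\}$. Outside $Z$, the function $f'$ vanishes in at least $s_i$ positions and agrees with $f$ in at least $s_i$ others. A *certificate* for $f'$ lists its zeros in $Z$, together with $s_i$ of these outside positions and the values there.

Each $f'$ has at least $\binom{2s_i}{s_i}\ge4^{s_i}/(m+1)$ certificates. Each listed outside position has two possible values, and each certificate fits at most $q^{j+1}$ functions. The number of choices of $f'$ is thus at most

$$(m+1)q^{j+1}\sum_i\binom{|Z|}i\binom{m-|Z|}{s_i}2^{-s_i}.$$

Let $\beta=2^{-1/2}$. We have $\binom{m-|Z|}{s_i}\beta^{s_i}\le(1+\beta)^{m-|Z|}$ and $\beta^{s_i}\le2^{j/2}\beta^{|Z|-i}$. So the sum is at most $2^{j/2}(1+\beta)^m$. The claim follows from $\log_2(1+\beta)<0.772$ and $q^j\le2^{m/1000}$.

*Choosing a subspace.* Let $\mathfrak q$ be a uniformly random place of degree $u$, and let $\rho$ be a uniform element of its residue field. A fixed nonzero function in $\mathcal L(m)$ vanishes at $\mathfrak q$ with probability at most $2mq^{-u}$. No nonzero $t\in T$ vanishes there, since $e<u$. Define

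$$\mathcal V=\{(f,t)\in\mathcal L(z)\times T:\ f(\mathfrak q)=\rho\,t(\mathfrak q)\}.$$

In $\mathcal V$, the function $f$ determines $t$. Moreover, $t\ne0$ when $f$ is rich, because $f(\mathfrak q)=0$ would leave at most $z-u$ zeros.

Call two elements $(f,t),(f',t')$ a *bad pair* if $f,f',f-f'$ are rich and $ft'\ne f't$. For both to lie in $\mathcal V$, the function $ft'-f't\in\mathcal L(m)$ must vanish at $\mathfrak q$, and $\rho$ must equal $f(\mathfrak q)/t(\mathfrak q)$. So $\mathcal V$ contains a bad pair with probability at most

$$p^2\,2^{1.78m}\cdot2mq^{-2u}\le2mp^2\,2^{-0.02m}.\tag{5}$$

Let $\mathcal A_0$ be the set of nonzero functions in $\mathcal L(m/2+g)$ with at least $m/2$ zeros. For every set of $m/2$ positions, some member vanishes on it. Hence $|\mathcal A_0|\ge\binom m{m/2}/\binom{m/2+g}g\ge2^{0.99m}$.

Let $\mathcal A=\{a\in\mathcal A_0:a(\mathfrak q)=\rho\}$. Its size has mean $E=|\mathcal A_0|q^{-u}\ge2\cdot2^{m/20}$ and second moment at most $E+2mE^2$. By the Paley–Zygmund inequality, $|\mathcal A|\ge2^{m/20}$ with probability at least $1/(8m+4)$, which exceeds (5). Fix $\mathfrak q$ and $\rho$ for which this holds and there is no bad pair.

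*The graph.* Represent $(f,t)\in\mathcal V$ by concatenating the indicator vectors in $\mathbf R^q$ of $f(P_1),\dots,f(P_m)$ and dividing by $\sqrt m$. The inner product of two vertices is the number of zeros of the difference of their first components, divided by $m$. Join distinct vertices when this number is at least $z-j/2$. Property 1 follows, as does $|\mathcal V|\le q^m$.

An edge with difference $(f,t)$ has *slope* $a=f/t$. For each such slope let $\mathcal V_a=\{(f',t')\in\mathcal V:f'=at'\}$, and define the lines to be the cosets of these subspaces. A line has between $2$ and $p$ vertices, and any two of them determine its slope.

Every nonzero $(f',t')\in\mathcal V_a$ has $f'$ rich, because $f't=ft'$ and $t$ has at most $e\le j/2$ zeros. So if a vertex has two neighbors on a line, all three differences are rich. As there is no bad pair, they have the same slope, and the vertex lies on the line. This proves property 2.

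For $a\in\mathcal A$ and nonzero $t\in T$, the element $(at,t)$ lies in $\mathcal V$, and $at$ has at least $m/2\ge z-j/2$ zeros. Declare the cosets of these $\mathcal V_a$ to be full. This gives property 3 with $L=|\mathcal A|$.

Finally, declare the vertices with $t=0$ to be hubs. Each full line contains exactly one. Two hubs are not adjacent, because a rich difference has $t\neq0$. The number of hubs is $|\mathcal V|/p\ge L/p\ge32$, and it is a power of two. This gives property 4. ∎

**Proof of Lemma 6(b).** We first ignore the clients, and show that centers far from some $C_a$ incur a penalty. We then show that the clients cannot repay this penalty.

Lower the cap on squared distance to $\tau^2$ for anchors, $4\sigma^2$ for switch points, and $\frac14+h'$ for leaves. Here $h'=h-C_1\tau$ for a large absolute constant $C_1$. Assign each point whose squared distance to $C$ is below its cap to a nearest center.

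By (3), anchors have pairwise squared distance at least $\gamma$, and squared distance at least $\frac14+h-O(\tau)$ from every leaf. Each switch has distance at least $1.2$ from all leaves, anchors and other switches. So a center serves one anchor, or points of one switch, or only leaves, or nothing. We bound the cost plus the price of the centers for each kind separately. A center that serves nothing contributes an excess $\lambda$.

*Anchors.* An unassigned anchor costs $p>\lambda$. An assigned anchor accounts for at least $\lambda$, and its center is within $\tau\le\xi$ of it.

*Switches.* Suppose that two centers split a switch into one endpoint and the remaining pair. This determines $a_i$. By (1), the switch accounts for at least $\frac52\lambda$, plus $\lambda/\sigma^2$ times the squared displacements of its centers from their positions in $C_a$.

Every other pattern uses at most three centers and accounts for at least $3\lambda$. Indeed, an unassigned point costs $4\lambda$, three centers cost $3\lambda$, and a cluster containing both endpoints costs at least $2\lambda$ in addition to its center. In these cases choose $a_i$ arbitrarily.

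*Leaves.* Let $S$ be the set of leaves assigned to a center $c$. Leaves are unit vectors of weight at most $2$, so $|\bar x_S|^2\le\kappa+\tau+2/w(S)$. By (1), the saving relative to the caps is

$$w(S)\big(|\bar x_S|^2-\kappa+h'-|c-\bar x_S|^2\big)\le h\,w(S)+2-w(S)|c-\bar x_S|^2.\tag{6}$$

If $w(S)\le1.1p$, the price of $c$ exceeds this saving by at least $\lambda/5$. Otherwise call $c$ *large*. We claim that $S$ then lies in a planted line.

In this paragraph means are unweighted. We have $|S|\ge p/2$, and all of $S$ is within squared distance $\frac14+h$ of $c$. By (1), the mean of $S$ has squared norm at least $\kappa-h$. So the fraction of nonadjacent pairs in $S$ is $O(h/\gamma)=O(\gamma^2)$. There are thus two adjacent vertices, each adjacent to at least $90\%$ of $S$. Their common neighbors lie on their line $\ell$, so $|S\cap\ell|\ge0.8|S|$. Let $c'$ be the mean of $S\cap\ell$. Since $|c'|^2\le\kappa+O(\tau)$, equation (1) gives $|c'|^2\ge\kappa-h$ and $|c-c'|^2\le2h$. A leaf $y\notin\ell$ has $\langle y,c'\rangle\le\kappa-\gamma+O(\tau)$, and therefore

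$$|y-c|^2\ge\tfrac14+\gamma-O(\sqrt h)>\tfrac14+h.$$

Thus $S\subseteq\ell$. By sparsity, an unplanted line has weight at most $1.1p$, which proves the claim.

A planted line $\ell$ has weight at most $2p$, so it has at most one large center. For that center, $|\bar x_S|^2$, $|c_\ell|^2$ and $\langle\bar x_S,c_\ell\rangle$ all equal $\kappa+O(\tau)$, so $|\bar x_S-c_\ell|^2=O(\tau)$. If $|c-c_\ell|>\xi$, the last term of (6) subtracts at least $p\xi^2/2$.

Now consider a planted line without a large center. By sparsity, its leaves that lie on no other planted line have weight at least $2(0.9p-1)\ge\lambda/h$. No large center serves these leaves. Consequently

$$\sum_{c\text{ large}}\big(h\,w(S)-\lambda\big)\le h\,w(U)-\lambda K.$$

Call a center *stray* if its distance from $C_a$ exceeds $\xi$, and let $t$ be the number of stray centers. In every case above, a stray center incurs an excess of at least $\lambda\xi^2$. So $\lambda|C|$ plus the capped cost of the leaves, anchors and switches is at least

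$$\mathrm{Val}_0-O(\tau pK)+\lambda\xi^2t.\tag{7}$$

*Clients.* Say that a center $c$ *helps* a client $y$ if $|y-c|^2<|y|^2-\kappa+h$. If $c$ helps $r$ clients, then their mean has squared norm at least $\kappa-h$, by (1).

Hubs are pairwise nonadjacent, so clients with no common variable have inner product at most $\kappa-\gamma+O(\tau)$. Each client shares a variable with $O(1)$ others. Hence $\kappa-h\le\kappa-\gamma+O(\tau)+O(1/r)$, which gives $r=O(1/\gamma)$.

Stray centers therefore help $O(t/\gamma)$ clients in total. For every other client, the lower bounds in (4) hold for $C$ with error $O(\xi)$. At least $\zeta K$ clauses are violated, so the capped cost of the clients is at least

$$\eta p\Big[\sum_y(|y|^2-\kappa)+\zeta hK-O(\xi K)-O(t/\gamma)\Big].\tag{8}$$

Add (7) and (8). The coefficient of $t$ is $\frac32\gamma^{11}p-O(\gamma^{12}p)\ge0$. The remaining errors total $O(\gamma^{17}pK)$, while $\zeta\eta h\,pK=\zeta\gamma^{16}pK$. For sufficiently small $\gamma$, the lemma follows. ∎
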